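# Truthfulness and the Speed of Adaptive Learning in Search Advertising

Claude

*Autonomous unpublished manuscript*

## Abstract

A search engine can learn click probabilities with a bandit algorithm and then auction an ad slot. Xu, Qin and Liu found that adaptive learning secures the second price revenue much sooner than uniform learning, but gives the leading advertiser a reason to underbid. We determine how many learning impressions exact truthfulness requires in their single-slot model, where utility is counted only after learning. We assume a known positive lower bound on the click probabilities. We first construct an exactly truthful mechanism that keeps their adaptive revenue guarantees up to constants. We then show that two natural remedies are slower at finding the best of $n$ ads with sufficiently small failure probability $\delta$. Denying the winner any influence on the learning stage costs a factor $\Theta(\log\min\{n,\log(1/\delta)\})$. Ranking ads by scores that ignore rival bids costs a factor $\Theta(n)$.

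## 1 Introduction

In a pay-per-click auction, both the winner and the price depend on click-through rates (CTRs) that have to be learned. Xu, Qin and Liu [15] study a framework in which a multi-armed bandit (MAB) algorithm runs for $T$ impressions and a second price auction then uses the resulting estimates. After debiasing, an adaptive algorithm loses only $O(n/T)$ revenue per impression once $T$ is of order $H\log T$, where $H$ is the sum of the inverse squared gaps. The corresponding threshold for uniform learning can be $n$ times larger.

Adaptivity has a drawback in their analysis. The leader's bid affects how often her rivals are sampled, and through this the bias of her price. They bound her gain from misreporting by $O(\sqrt{(n/T)\log T})$ under uniform learning, but in their adaptive example they obtain only $O(\sqrt{\log n/\log T})$. They suggest that some trade-off may be unavoidable, and recall that the largest of several means has no unbiased estimator.

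We show that the gain from misreporting can be made zero while keeping the threshold $H\log T$. The learning stage is a capped upper confidence bound (UCB) algorithm with no held-out data. The new ingredient is the rule that clears the auction. What must be given up is low regret during learning: every truthful mechanism that finds the best ad this quickly spends, on some instances, a constant fraction of the learning stage on a distant runner-up.

We also find the exact cost of two simpler remedies. The first prevents the winner's bid from affecting which ads are shown. When the failure probability is polynomially small in $T$ and $n$, this lengthens learning by a factor of order $\log\min\{n,\log T\}$. The second keeps the second price auction and makes its quality scores independent of the bids. This loses the whole factor $n$, even if the scores are evaluated adaptively.

## 2 Setting

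There are $n\ge2$ ads and one slot. Ad $k$ has a bid $b_k>0$ and an unknown CTR $\rho_k\in[\rho_0,1]$, where $\rho_0\in(0,1/2]$ is known. All constants, including those hidden in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $\rho_0$.

Write $\beta_k=\ln b_k$ and $z_k=\ln(b_k\rho_k)$. When analyzing a fixed instance we number the ads so that $z_1\ge z_2\ge\dots\ge z_n$, and set

$$d_k=\min\{1,z_1-z_k\},\qquad H=\sum_{k\ne1}d_k^{-2}.$$

The adaptive threshold in [15] uses the sum $\sum_{k\neq1}\max(b_1,b_k)^2/(b_1\rho_1-b_k\rho_k)^2$, which lies between $H$ and $4H/\rho_0^2$.

### 2.1 The Two-Stage Framework

Clicks are generated by a *table* of independent variables $X_{k,m}\sim\mathrm{Bernoulli}(\rho_k)$. The $m$-th impression of ad $k$ is clicked when $X_{k,m}=1$. A mechanism may also use an independent random *seed*. It works as follows.

1. The advertisers submit bids.
2. **Learning stage.** The mechanism adaptively shows at most $T$ impressions.
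3. **Auction stage.** Using the bids, the seed and the observed clicks, it selects at most one winner $w$ and a fixed per-click price in $[0,b_w]$.

This is the framework of [15] with an arbitrary clearing rule in step 3. As there, the auction stage is taken to be much longer than the learning stage, and **only the auction stage counts toward utility and revenue**. A winner with per-click value $v_w$ has utility $\rho_w(v_w-\text{price})$, and losers have utility zero. The revenue is $\mathrm{rev}=\rho_w\cdot\text{price}$. Its benchmark is the oracle second price revenue $b_2\rho_2$.

### 2.2 Characterizing Mechanisms

**Definition 2.1.** A mechanism is *truthful* if bidding one's value is optimal for every seed, table and vector of rival bids.

A truthful mechanism has zero player-regret in the sense of [15]. We use the standard characterization [12]: a mechanism is truthful if and only if a winner still wins after raising her bid, and pays her *critical bid*, the infimum of her winning bids.

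**Definition 2.2.** A truthful mechanism is *unsteerable* if, for every seed and table, raising the winner's bid leaves the sequence of learning impressions unchanged.

This class includes deferred-acceptance auctions that choose impressions using only past clicks and the bids of eliminated ads.

**Definition 2.3.** A truthful mechanism is *score-based* if, for every seed and table, there are functions $\psi_1,\dots,\psi_n$ such that the winner always maximizes $\psi_k(b_k)$, with ties broken by index.

An example is the second price auction with bid-independent estimates. The mechanism need not evaluate every score, and it may use the bids to decide which ads to sample.

**Definition 2.4.** A mechanism is *$(h,\delta)$-accurate* if the best ad wins with probability at least $1-\delta$ on every instance with $H\le h$.

Throughout, $L=\ln(1/\delta)$. We compare the three classes in the range

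$$h\ge72n,\qquad \delta\le\min\{\delta_0,\;n^{-2},\;h^{-1/2}\},\tag{2.1}$$

where $\delta_0>0$ is a small constant. For example, $\delta=1/h$ is allowed whenever $h\ge n^2$ is large enough.

**Theorem 2.1.** *Under (2.1), the least $T$ for which an $(h,\delta)$-accurate mechanism exists is as follows.*

| Class | Learning length |
|---|---|
| Truthful | $\Theta(hL)$ |
| Unsteerable | $\Theta(hL\log\min\{n,L\})$ |
| Score-based | $\Theta(hLn)$ |

The first row follows from Theorem 3.1 and Proposition 3.1. The second is Theorems 4.1 and 4.2, and the third is Theorem 4.3.

### 2.3 Related Work

Most work on truthful bandit auctions counts utility in every round and studies cumulative regret. Deterministic truthful mechanisms then have regret of order $T^{2/3}$ [2, 5]. Babaioff, Kleinberg and Slivkins [1] avoid this with random rebates. We borrow from them the use of per-ad click tables to prove monotonicity.

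The mechanism of [13] and the non-myopic mechanism of [6] explore all ads equally. In procurement, Chen, Feng and Zhao [4] compute prices from bid-independent samples, and ask for payment rules that can safely use adaptively collected evidence. Theorem 3.1 gives such a rule in the two-stage model. We make no claim about their all-rounds model.

Our change of measure is of the kind used by Mannor and Tsitsiklis [9], and we use the halving procedure of [8]. Carpentier and Locatelli [3] show that not knowing $H$ costs a factor $\log n$ in fixed-budget identification. A harmonic sum drives both their bound and Theorem 4.1. In our problem, however, $h$ is known and the loss comes from the restriction on the mechanism.

Unsteerability is modeled on the winner privacy of Milgrom and Segal [10], and score-based rules on the non-bossy auctions of [11]. Setting a reserve from a random sample of bidders is an idea from [7]. Equation (3.1) below resembles Weitzman's reservation value [14].

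## 3 Revenue and Exact Truthfulness

In this section we construct a truthful mechanism with the adaptive revenue guarantees of [15].

We begin with some intuition. We would like to run a second price auction in which every estimate uses the same fixed number $\Theta(T)$ of impressions. That auction is truthful and has no sample selection bias. When few ads are competitive, UCB can find its outcome within budget. When many are competitive, we need a fallback rule.

The fallback matters even on easy instances, because the leader's price depends on what would have happened had she bid less. Any chance of winning the fallback with a low bid reduces her price. We use a reserve and a lottery that are matched so that the reserve makes up for this reduction.

### 3.1 Revenue Analysis

**Theorem 3.1.** *There is a constant $C$ such that, for $\delta\le1/2$ and $CnL\le T\le\delta^{-4}$, the mechanism of Section 3.2 has the following properties.*

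*(a) It is truthful and always sells the slot.*

*(b) On every instance, $b_2\rho_2-\mathbb E[\mathrm{rev}]\le C\,b_2\rho_2\sqrt{nL/T}$.*

*(c) If $T\ge CHL$, the best ad wins with probability at least $1-\delta^2$, and $b_2\rho_2-\mathbb E[\mathrm{rev}]\le2b_2\delta^2$.*

The proof is in Section 5.2. The mechanism does not need to know $H$.

**Remark 3.1.** Take $\delta=1/T$. Part (b) is the first revenue bound in Corollary 3.1 of [15]. Part (c) has their adaptive threshold up to a constant, with loss $O(T^{-2})$ in place of $O(n/T)$. The player-regret is zero.

Low regret during learning cannot be kept as well.

**Proposition 3.1.** *Assume (2.1). Let all CTRs be $1/2$, and let $\beta_1\ge1$, $\beta_2=0$ and $\beta_k=-1$ for $k>2$. Every truthful $(h,\delta)$-accurate mechanism shows ad 2 more than $hL/216$ times with probability at least $1-2\delta^{1/8}$.*

When $T=O(hL)$, this is a constant fraction of the learning stage, although every gap is at least 1. The proof is in Section 5.3.

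### 3.2 The Reserve-and-Lottery Mechanism

Let $\widehat\rho_k(m)$ be the mean of the first $m$ entries in row $k$ of the table. Put

$$y_k(m)=\ln\max\{\widehat\rho_k(m),\rho_0/2\},\qquad m_0=\lceil22L/\rho_0^2\rceil,\qquad \epsilon_r=2^{-r}.$$

An ad *completes round $r$* when it has had $4^rm_0$ impressions. Let $R$ be the largest integer with $m_0(4n+385\cdot4^R)\le T$. For $0\le r\le R$, define the *bounds* $U_{k,r}$ and the *final score* $f_k$ by

$$U_{k,r}=\beta_k+\min_{0\le s\le r}\{y_k(4^sm_0)+\epsilon_s\}+\epsilon_r,\qquad f_k=\min\{\beta_k+y_k(4^Rm_0),\,U_{k,R}\}.$$

**Learning.** Every ad completes round 0. Then, among the ads that have not completed round $R$, the one with the highest latest bound completes its next round. This repeats until no such ad remains or the next round would exceed the budget.

**Clearing.** Let $D_k(t)=\sum_{r=0}^R8^r(U_{k,r}-t)_+$ and $A=12\cdot4^R$. The *reserve* $\ell$ is the unique solution of

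$$\sum_kD_k(\ell)=A.\tag{3.1}$$

- If $\max_kf_k\ge\ell$, the ad with the largest final score wins *outright*.
- Otherwise there is a *lottery*. Let $W_k=\sum_r8^r\,\mathbf 1\{U_{k,r}>\ell\}$. The winner maximizes $W_k/\xi_k$, where the seed $\xi_1,\dots,\xi_n$ consists of independent standard exponentials.

Ties are broken by index, and the winner pays her critical bid. In the lottery, ad $k$ wins with probability $W_k/W$, where $W=\sum_kW_k$.

The clearing rule is written in terms of the whole table. Lemma 5.3 shows that the observed clicks determine both the winner and the price.

**Remark 3.2.** The authors of [15] object to randomized payments. If the auction stage may be divided among ads in fixed proportions, the seed can be removed. Give each ad a share equal to its winning probability over the seed, and charge it the mean of its critical bid conditional on winning. Lemma 5.3 shows that these quantities are computable. Utilities and revenue equal their averages over the seed, so this deterministic mechanism is truthful for every table and has the same revenue guarantees.

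## 4 Advertisers' Influence on Learning

In the mechanism above, the winner can influence the impressions, and a loser can influence which rival wins. In this section we show that removing either kind of influence has a cost.

### 4.1 Unsteerable Mechanisms

**Theorem 4.1.** *Assume (2.1) and let $q=\min\{n,\lfloor\sqrt L\rfloor\}$. Every unsteerable $(h,\delta)$-accurate mechanism has*

$$T\ge\frac{hL\ln q}{432}.$$

We sketch the argument here and give the proof in Section 5.3. Suppose $k$ ads are tied for the lead. An ad with much fewer than $hL/k$ impressions may still turn out to be the best, so the mechanism cannot react if its bid rises. We wait until one of the tied ads has received this many impressions, and then raise the bids of the others. The impressions spent on that ad are wasted. Repeating this for $k=q,\dots,2$ gives a harmonic sum.

The argument needs a union bound over bid vectors, which is why it uses at most $\sqrt L$ ads. The next theorem shows that the cost really does stop growing once $n$ exceeds a power of $L$.

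**Theorem 4.2.** *Under (2.1), there is an unsteerable $(h,\delta)$-accurate mechanism with $T=O(hL\log\min\{n,L\})$.*

The mechanism, given in Section 5.4, first runs a cheap tournament on a random sample of the ads. The losers of that tournament set a reserve, which screens out all but $O(L^2)$ ads. This mechanism may leave the slot empty when it fails. Theorem 4.1 allows that too.

### 4.2 Score-Based Mechanisms

**Theorem 4.3.** *Under (2.1), every score-based $(h,\delta)$-accurate mechanism has $T\ge nhL/96$. Uniform learning followed by a second price auction is $(h,\delta)$-accurate with $T=O(nhL)$.*

A score-based rule must compare two ads in the same way whether they stand alone or in a crowd. The budget must therefore cover the case in which all $n$ ads need precise scores. The proof is in Section 5.3.

## 5 Appendix: Proofs

### 5.1 Concentration and Change of Measure

Let $G$ be the event that $|\widehat\rho_k(m)-\rho_k|\le\frac{\rho_0}{2}\sqrt{m_0/m}$ for all $k$ and all $m_0\le m\le T$.

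**Lemma 5.1.** *If $\delta\le1/2$ and $n\le T\le\delta^{-4}$, then $\mathbb P(G^c)\le\delta^2$. On $G$, for $m_0\le m\le T$, we have $y_k(m)=\ln\widehat\rho_k(m)$ and $|y_k(m)-\ln\rho_k|\le\sqrt{m_0/m}$. Consequently, on $G$,*

$$z_k+\epsilon_r\le U_{k,r}\le z_k+3\epsilon_r,\qquad f_k=\beta_k+\ln\widehat\rho_k(4^Rm_0),\qquad|f_k-z_k|\le\epsilon_R.\tag{5.1}$$

*Proof.* By Hoeffding's inequality, each of the at most $\delta^{-8}$ conditions fails with probability at most $2e^{-\rho_0^2m_0/2}\le2\delta^{11}$. On $G$ the empirical means are at least $\rho_0/2$, and the logarithm is $(2/\rho_0)$-Lipschitz on $[\rho_0/2,1]$. This gives the claims about $y_k$.

It follows that $y_k(4^sm_0)+\epsilon_s\in[\ln\rho_k,\ln\rho_k+2\epsilon_s]$, which gives the bounds on $U_{k,r}$. Finally, $\beta_k+y_k(4^Rm_0)\le z_k+\epsilon_R\le U_{k,R}$, which gives the claims about $f_k$. ∎

Under (2.1), all our upper bounds have $T=O(nhL)\le\delta^{-4}$, so the lemma applies to them.

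For the lower bounds, let $P$ be the law of the seed and table when all CTRs are $1/2$. Let $P_{j,s}$ be the law when $\rho_j$ is changed to $e^s/2$.

**Lemma 5.2.** *Let $0<s\le1/2$ and $m\le L/(12s^2)$. Suppose an event $E$ does not depend on the entries of row $j$ beyond the first $m$. If $P_{j,s}(E)\le\sqrt\delta$, then $P(E)\le\delta^{1/8}$.*

*Proof.* For one entry of row $j$, the likelihood ratio $dP/dP_{j,s}$ has second moment $(1-(e^s-1)^2)^{-1}$ under $P_{j,s}$. This is at most $e^{3s^2}$, because $e^s-1\le1.3s$ and $(1-u)^{-1}\le e^{u/(1-u)}$. By Cauchy–Schwarz, $P(E)^2\le e^{3ms^2}P_{j,s}(E)\le\delta^{1/4}$. ∎

### 5.2 Proof of Theorem 3.1

For $C$ large, $R\ge0$ and $4^R=\Theta(T/L)$. Define

$$\Phi=\max\{\ell,f_1,\dots,f_n\}.$$

Let $\ell_{-i}$ and $\Phi_{-i}$ be the same quantities with ad $i$ deleted and $A$ unchanged. Then $\Phi_{-i}\le\Phi$, and $\Phi_{-i}$ does not depend on $b_i$.

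**Lemma 5.3.** *For every seed and table, the observed clicks determine the winner at the submitted bids, and also after any one bid is lowered.*

*Proof.* Let $t=\min_i\Phi_{-i}$, attained at $i_0$. The learning stage serves all ads whose latest bound is at least $t$ before it serves any other. We check that these rounds fit in the budget.

Let $r$ be the last index with $U_{k,r}\ge t$. If there is none, or if $r=0$, ad $k$ needs at most $4m_0$ impressions. If $r\ge1$, the definition of the bounds gives $U_{k,r-1}\ge U_{k,r}+\epsilon_r$. Hence $D_k(t)\ge8^{r-1}\epsilon_r=4^r/8$, and ad $k$ needs at most $4^{r+1}m_0\le32m_0D_k(t)$ impressions.

Since $t\ge\ell_{-i_0}$, we have $\sum_{k\ne i_0}D_k(t)\le A$. Ad $i_0$ needs at most $4^Rm_0$ impressions. The total is at most $m_0(4n+32A+4^R)\le T$.

Thus every unobserved bound or final score is below $t$. If one bid $b_i$ is lowered, these quantities remain below $t$, while $\Phi$ remains at least $\Phi_{-i}\ge t$. Deleting quantities below $\Phi$ does not change the winner. Indeed, in an outright sale it preserves the largest final score and can only lower $\ell$, and in a lottery it preserves $\ell$ and every $W_k$. So the clearing rule may be evaluated on the observed quantities alone. ∎

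**Part (a).** Raising $\beta_i$ by $s$ raises the bounds and final score of ad $i$ by $s$, and raises $\ell$ by an amount in $[0,s]$. An outright winner therefore remains an outright winner.

If $i$ won the lottery, all rival final scores stay below $\ell$. Either $i$ now wins outright, or there is a lottery in which $W_i$ has not decreased and no other $W_k$ has increased. In both cases $i$ wins. Her critical bid is computable by Lemma 5.3, so the mechanism is truthful. It always sells, since $W>0$ by (3.1).

**A revenue identity.** Fix the table. Let $p_i$ be the probability over the seed that $i$ wins, viewed as a function of $\beta_i$. Equation (3.1) is equivalent to

$$\ell=\max_{J\neq\emptyset}\frac{\sum_{(k,r)\in J}8^rU_{k,r}-A}{\sum_{(k,r)\in J}8^r}.$$

So $\ell$ and $\Phi$ are continuous and piecewise linear in $\beta_i$, with finitely many pieces. Away from finitely many points, differentiating (3.1) gives $\partial\ell/\partial\beta_i=W_i/W$. Hence $\partial\Phi/\partial\beta_i=p_i$ in both branches of the clearing rule. Also $\Phi=\Phi_{-i}$ when $\beta_i$ is small enough.

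Let $\theta_i$ be the logarithm of the critical bid of ad $i$. By monotonicity,

$$\mathbb E_\xi\big[(\beta_i-\theta_i)\mathbf 1\{i\text{ wins}\}\big]=\int_{-\infty}^{\beta_i}p_i(\beta)\,d\beta=\Phi-\Phi_{-i}.$$

This is the usual envelope formula, applied to log bids. Since $\ln\mathrm{rev}=z_w-(\beta_w-\theta_w)$,

$$\mathbb E_\xi\ln\mathrm{rev}=\sum_kp_kz_k-\sum_k(\Phi-\Phi_{-k}).\tag{5.2}$$

If $i$ wins outright, only the terms with $k=i$ are nonzero, and so

$$\mathbb E_\xi\ln\mathrm{rev}=z_i-f_i+\Phi_{-i}\ge z_i-f_i+\max_{k\ne i}f_k.\tag{5.3}$$

**Part (b).** Fix a table in $G$. In an outright sale, (5.1) and (5.3) give $\mathbb E_\xi\ln\mathrm{rev}\ge z_2-2\epsilon_R$.

Now consider a lottery, so that $\Phi=\ell$. For each ad with $W_k>0$, let $r_k$ be the last index with $U_{k,r_k}>\ell$, and put $Q=\sum4^{r_k}$ over these ads. Since $\ell>f_k\ge z_k-\epsilon_R$, we have $U_{k,r}-\ell\le4\epsilon_r$. Then (3.1) gives $A\le\frac{16}3Q$, that is, $Q\ge\frac94\cdot4^R$. By the power mean inequality, $W\ge\sum8^{r_k}\ge Q^{3/2}/\sqrt n$. Therefore

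$$Q/W\le\sqrt{n/Q}\le\tfrac23\sqrt n\,\epsilon_R.$$

Let $j$ maximize $W_k$. We bound the terms of (5.2) in three groups.

- Since $z_k\ge\ell-3\epsilon_{r_k}$ and $W_k\le\frac87\,8^{r_k}$, we have $\sum_kp_kz_k\ge\ell-\frac{24}7Q/W$.
- Since $\Phi_{-j}\ge\max_{k\neq j}f_k$, we have $\Phi-\Phi_{-j}\le\ell-z_2+\epsilon_R$.
- For $k\ne j$ we have $W_k\le W/2$. So for $s\ge0$, $\sum_{i\ne k}D_i(\ell-s)\ge A-D_k(\ell)+sW/2$. It follows that $\Phi-\Phi_{-k}\le\ell-\ell_{-k}\le2D_k(\ell)/W$. These terms sum to at most $2A/W\le\frac{32}3Q/W$.

Together these give

$$\mathbb E_\xi\ln\mathrm{rev}\ge z_2-\epsilon_R-15Q/W\ge z_2-11\sqrt n\,\epsilon_R.$$

By Jensen's inequality and Lemma 5.1, $\mathbb E[\mathrm{rev}]\ge b_2\rho_2(1-11\sqrt n\,\epsilon_R-\delta^2)$. Part (b) follows because $\epsilon_R=O(\sqrt{L/T})$ and $\delta^2\le T^{-1/2}$.

**Part (c).** For $C$ large, $16H\le4^R$, so $d_k\ge4\epsilon_R$ for every $k\ne1$. On $G$, ad 1 then has the strictly largest final score, and $U_{k,r}-f_1\le4\epsilon_r$ for all $k$ and $r$. For $k\ne1$, this difference is positive only if $3\epsilon_r>d_k-\epsilon_R\ge\frac34d_k$, which requires $4^r<16d_k^{-2}$. Hence

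$$\sum_kD_k(f_1)\le\tfrac{16}3(4^R+16H)\le\tfrac{32}3\,4^R<A.$$

So $f_1>\ell$, and ad 1 wins outright on $G$.

Write $\widehat\rho_k=\widehat\rho_k(4^Rm_0)$. By (5.3), Jensen's inequality and $1/u\ge2-u$, on $G$ we have

$$\mathbb E_\xi[\mathrm{rev}]\ge b_2\widehat\rho_2\,\frac{\rho_1}{\widehat\rho_1}\ge b_2Y,\qquad Y:=\widehat\rho_2\Big(2-\frac{\widehat\rho_1}{\rho_1}\Big).$$

The two means use a fixed number of entries from independent rows, whether or not those entries were observed. Thus $\mathbb EY=\rho_2$. Since $Y\le2$ and revenue is nonnegative,

$$\mathbb E[\mathrm{rev}]\ge b_2\,\mathbb E[Y\mathbf 1_G]\ge b_2\rho_2-2b_2\delta^2.\qquad∎$$

### 5.3 Proofs of the Lower Bounds

Put $\eta=\sqrt{2/h}$, so that $3\eta\sqrt n\le1/2$ by (2.1). We use the following observation repeatedly.

(∗) Suppose the best ad leads some rivals, in terms of $z$, by amounts $g_i\eta>0$ with $\sum_ig_i^{-2}\le1$, and leads all other rivals by at least 1. Then $H\le n+h/2\le h$.

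**Proof of Proposition 3.1.** Let $m=\lfloor hL/216\rfloor$. Let $E$ be the event that, at the stated bids, ad 1 wins, its price is at most $e^\eta$, and ad 2 is shown at most $m$ times. This event does not depend on row 2 beyond its first $m$ entries.

On $E$, ad 1 would also win with log bid $2\eta$, since that exceeds its log critical bid. But with that bid, under $P_{2,3\eta}$, ad 2 is best by $\eta$. By (∗) and accuracy, $P_{2,3\eta}(E)\le\delta$. Lemma 5.2 gives $P(E)\le\delta^{1/8}$.

Under $P$, again by (∗), ad 1 wins with log bid $\eta$ with probability at least $1-\delta$. Whenever it does, it also wins at the stated bid and pays at most $e^\eta$. So ad 2 is shown at most $m$ times with probability at most $\delta+\delta^{1/8}$. ∎

**Proof of Theorem 4.1.** To a nonnegative integer vector $x=(x_1,\dots,x_q)$ associate the log bids $\beta_j=\eta x_j$ for $j\le q$, and $\beta_j=-1$ for $j>q$. For $k\le q$, let

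$$s_k=3\eta\sqrt k,\qquad M_k=\Big\lfloor\frac{L}{12s_k^2}\Big\rfloor=\Big\lfloor\frac{hL}{216k}\Big\rfloor.$$

For $x\in\{0,\dots,q\}^q$ and $j,k\le q$, call $(x,j,k)$ *admissible* if, with bids $x$ and the CTRs of $P_{j,s_k}$, ad $j$ is best and $H\le h$.

*Step 1: fixing a seed and table.* For an admissible triple, consider the following two properties, where $e_j$ is the $j$-th unit vector.

1. If $j$ does not win at $x$, then it is shown more than $M_k$ times at $x$.
2. Every initial segment of the impression sequence at $x$ that shows $j$ at most $M_k$ times is also an initial segment of the sequence at $x+e_j$.

Let $E$ be the event that at least one of them fails. It does not depend on row $j$ beyond the first $M_k$ entries. On $E$, ad $j$ does not win at $x$. This is immediate if property 1 fails, and follows from unsteerability if property 2 fails. Accuracy gives $P_{j,s_k}(E)\le\delta$, and Lemma 5.2 gives $P(E)\le e^{-L/8}$.

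There are at most $(q+1)^{q+2}$ triples. Since $q\le\sqrt L$, this is less than $e^{L/8}$ when $\delta_0$ is small. So there are a seed and a table for which both properties hold for every admissible triple. Fix them.

*Step 2: constructing expensive bids.* We proceed through phases $k=q,q-1,\dots,2$. At the start of phase $k$ we have a vector $x$ and an initial segment $\pi$ of its impression sequence, such that:

- there are $k$ *active* ads, each with coordinate $q-k$ and at most $M_k$ impressions in $\pi$;
- the other $q-k$ ads are *retired*, with coordinates $0,1,\dots,q-k-1$.

Initially $x=0$ and $\pi$ is empty.

For an active ad $j$, the triple $(x,j,k)$ is admissible, and it remains so if any of the other active coordinates are increased by one. To see this, note that under $P_{j,s_k}$ ad $j$ leads each other active ad by at least $(3\sqrt k-1)\eta\ge2\sqrt k\,\eta$. It leads the retired ads by $(3\sqrt k+i)\eta$ for $i=1,\dots,q-k$. Observation (∗) applies because

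$$\frac{k-1}{4k}+\sum_{i\ge1}\frac1{(3\sqrt k+i)^2}\le\frac14+\frac1{3\sqrt k}<1.$$

Since $k\ge2$, some active ad does not win at $x$. By property 1, it is shown more than $M_k$ times. Extend $\pi$ to the first moment at which some active ad has $M_k+1$ impressions, and retire that ad.

Now increase the other $k-1$ active coordinates by one, one at a time. Each of these ads has at most $M_k$ impressions in $\pi$. So by property 2, $\pi$ remains an initial segment after each increase. Since $M_k\le M_{k-1}$, the conditions for the next phase hold.

At the final bid vector, the learning stage begins with $\pi$. Hence

$$T\ge\sum_{k=2}^q(M_k+1)\ge\frac{hL}{216}\sum_{k=2}^q\frac1k\ge\frac{hL\ln q}{432}.\qquad∎$$

**Proof of Theorem 4.3.** Fix $j\ne k$. Let these two ads bid 1 and all others bid $e^{-1}$. By (∗), ad $j$ wins with $P_{j,\eta}$-probability at least $1-\delta$. When it wins, $\psi_j(1)$ beats $\psi_k(1)$ under the tie-breaking order.

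Now let all ads bid 1. A union bound over $k$ shows that $j$ loses with $P_{j,\eta}$-probability at most $n\delta\le\sqrt\delta$. Put $m=\lfloor hL/24\rfloor$. By Lemma 5.2, the event that $j$ loses and is shown at most $m$ times has $P$-probability at most $\delta^{1/8}\le1/4$.

There are always $n-1$ losers. So under $P$, the expected number of ads shown more than $m$ times is at least $n-1-n/4\ge n/4$. This gives $T\ge nhL/96$.

For the upper bound, show each ad $m=m_0\lceil5h\rceil$ times, rank by $\beta_k+y_k(m)$, and charge the critical bid. On $G$ each score has error at most $(5h)^{-1/2}$. When $H\le h$, each gap is at least $h^{-1/2}$, so the best ad wins. ∎

### 5.4 Proof of Theorem 4.2

**Halving.** A *halving round with parameter $g$* acts on $k\ge2$ ads. It brings each ad up to $m=m_0\lceil32g/k\rceil$ impressions, and eliminates the $\lfloor k/2\rfloor$ ads with the lowest values of $\beta_j+y_j(m)$. Impressions and ties follow index order. Starting from $k_0$ ads, all the rounds together cost $O(m_0(g\log k_0+k_0))$ impressions.

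On $G$, each score in a round has error at most $\sqrt{k/(32g)}$. Therefore

$$\text{if a round eliminates ad 1, at least $k/2$ of its rivals in that round have }d_j^{-2}\ge8g/k.\tag{5.4}$$

In particular, when $H\le h$, halving with parameter $h$ never eliminates ad 1 on $G$. If $n\le L^2$, we simply halve with parameter $h$ until one ad remains. The cost is $O(hL\log n)$, as required.

**The mechanism for $n>L^2$.** Put $g=6h/L$. Use the bounds $U_{k,r}$ of Section 3.2, with $R$ now chosen so that $\kappa=4^R$ lies in $(h/(4L^2),\,h/L^2]$. Define

$$a_k(t)=\max\{4^r:0\le r\le R,\ U_{k,r}>t\},$$

with value 0 if the set is empty.

1. Put each ad into a set $S$ independently with probability $1/L$. Halve $S$ with parameter $g$ until at most $2g/\kappa$ of its members remain. Let $S'$ be the set of eliminated ads.
2. Find the least $\lambda\in[-\infty,\infty)$ with $\sum_{k\in S'}a_k(\lambda)\le9g$. To do so, go through the bounds of the ads in $S'$ in decreasing order, as in Section 3.2, until the sum exceeds $9g$ or the bounds run out.
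3. For each ad outside $S'$, in index order, compute its bounds one after another. Eliminate it as soon as one of them is at most $\lambda$.
4. Halve the survivors with parameter $h$ until one remains. That ad wins.

If no ad survives or the budget runs out, the slot is left empty.

**Incentives.** In either mechanism, the winner's bid is used only in elimination tests that she passes. In particular, it does not affect $\lambda$. Raising her bid changes no eliminated set, and hence no impression. Lowering it changes nothing until she first fails a test, and then she loses. Her critical bid is thus the largest cutoff she cleared, or zero if there was none, and it is determined by the observed clicks. Charging this price makes the mechanism truthful and unsteerable.

**Correctness.** Suppose $H\le h$, and consider the run with no budget limit. Let

$$H_S=\sum_{k\in S\setminus\{1\}}\min\{\kappa,d_k^{-2}\}.$$

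This is a sum of independent terms in $[0,\kappa]$ with total mean at most $g/6$. By the Chernoff bound, $\mathbb P(H_S\ge g)\le2^{-g/\kappa}\le2^{-6L}\le\delta^4$.

Assume that $G$ holds and $H_S<g$. Every round of step 1 has $k>2g/\kappa$ ads. If such a round eliminated ad 1, then (5.4) would give $H_S\ge\frac k2\min\{\kappa,8g/k\}>g$. So $1\notin S'$.

For $k\ne1$, (5.1) shows that $U_{k,r}>z_1$ requires $3\epsilon_r>d_k$. Hence $a_k(z_1)\le9\min\{\kappa,d_k^{-2}\}$, and summing over $S'$ shows that $\lambda\le z_1$. Every bound of ad 1 exceeds $z_1$, so ad 1 survives step 3. By (5.4), it wins step 4.

**Length.** Every $a_k$ is at most $\kappa$, and $|S\setminus S'|\le2g/\kappa$. So we always have

$$\sum_{k\in S}a_k(\lambda)\le9g+2g=66h/L.\tag{5.5}$$

Fix the table, which is independent of $S$. As $t$ varies, the vectors $(a_k(t))_{k\le n}$ form a finite chain in the coordinatewise order. Let $a^*$ be the smallest vector in this chain whose entries sum to more than $200h$, if there is one.

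The sum of $a^*$ over $S$ has independent terms in $[0,\kappa]$ and mean greater than $200h/L$. By the Chernoff bound, it exceeds $100h/L$ except with probability $\exp(-25h/(L\kappa))\le\delta^{25}$. When it does, (5.5) rules out $a(\lambda)\ge a^*$. In that case, and also when $a^*$ does not exist,

$$\sum_{k=1}^na_k(\lambda)\le200h.$$

We can now count impressions, using $\ln n\le L$ and $n\le h$.

- Step 1 costs $O(m_0(g\log n+n))=O(hL)$.
- Step 2 costs at most $m_0\sum_{k\in S'}(4+16a_k(\lambda))=O(hL)$.
- Step 3 costs at most $m_0\sum_k(1+4a_k(\lambda))=O(hL)$.
- Each survivor of step 3 has $a_k(\lambda)=\kappa$, so there are at most $200h/\kappa\le800L^2$ survivors. Step 4 therefore costs $O(hL\log L)$.

With a budget of $O(hL\log L)$, the mechanism thus selects ad 1 except with probability $\delta^2+\delta^4+\delta^{25}\le\delta$. ∎
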